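# PHYLOGENETIC REGRESSION WHEN THE TREE MAY BE WRONG

Claude

*Autonomous unpublished manuscript*

Regression across species relies on a working genealogical tree, and the usual confidence interval for the slope can have arbitrarily low coverage if that tree is wrong. I construct intervals that keep their coverage at every sample size, whatever the true genealogy. The covariate and the residual are assumed to be independent Brownian motions on two trees, which need not resemble each other or the working tree. This protection can be had at no cost in rate. If the working tree is correct, and is either a Yule tree or a binary tree with comparable branch lengths, the interval has the optimal length $n^{-1/2}$. If it is a correct star tree with equal branch lengths, the optimal length is $n^{-1/4}$ instead. The tree structure of the alternatives is essential: if coverage is also required under hybridization with one unsampled lineage of arbitrary length, no interval shrinks uniformly. The constants in the intervals are universal but large.

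## 1. Introduction

Comparative methods correct for shared ancestry by means of a tree [Felsenstein (1985)]. Ané (2008) showed that under Brownian motion (BM) the intercept of a phylogenetic regression is typically estimated inconsistently, whereas the effect of a Brownian covariate is estimated at rate $\sqrt n$. That theory takes the tree as exact, and so do its extensions to selection [Ho and Ané (2013), Ané, Ho and Roch (2017)]. In practice trees are estimated, rates vary among lineages, and a trait may follow a gene tree rather than the species tree. This paper asks whether $\sqrt n$ inference is possible for an investigator who has a tree but is unwilling to assume that it is right.

*The model.* A tree is finite, has positive branch lengths, and has tips labeled $1,\dots,n$. The data are $X$ and
$$Y=\beta_0\mathbf 1+\beta X+\varepsilon .$$
The covariate $X$ is a BM with rate $\tau^2>0$ on a tree $T_X$. The residual $\varepsilon$ is an independent BM with rate $\sigma^2>0$ on a tree $T_\varepsilon$. The two trees, the rates and the root states are unknown.

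The investigator holds a *working tree* $T_0$, without a stem edge. It is called *$\eta$-accurate* if $T_X$ and $T_\varepsilon$ have its topology and each of their branch lengths is between $1-\eta$ and $1+\eta$ times its working value. It is *correct* if $\eta=0$.

*Honest intervals.* In the terminology of Li (1989), an interval $I$ is *honest* at level $1-\alpha$ if $\mathbb P(\beta\in I)\ge1-\alpha$ for all parameter values and all trees $T_X,T_\varepsilon$. The generalized least squares interval is not honest for any $T_0$. Indeed, let one branch of both true trees grow without bound. The contrasts of $X$ and $\varepsilon$ become collinear, and the coverage tends to zero. This is the worst case discussed by Felsenstein (1985) and Uyeda, Zenil-Ferguson and Pennell (2018).

*Earlier work.* The effects of a wrong tree have been studied by simulation [Díaz-Uriarte and Garland (1998), Adams et al. (2025)] and, for local perturbations, analytically [Stone (2011)]. Existing remedies average over a distribution of trees [de Villemereuil et al. (2012)] or assume a Yule genealogy [Crawford and Suchard (2013), Bartoszek and Sagitov (2015)]. Adequacy checks based on contrasts are in common use [Pennell et al. (2015)], but passing them carries no guarantee of coverage. Cluster-robust methods require groups known to be nearly independent [Ibragimov and Müller (2010)]. I know of no earlier interval that is valid on all trees and attains the parametric rate.

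*Organization.* Section 2 describes the results. Section 3 reduces the problem to a confidence bound for an effective sample size. Section 4 gives such a bound for any working tree, and Section 5 sharpens it to obtain the main theorem. Section 6 treats star trees and hybridization. Section 7 discusses scope and open questions.

## 2. Overview of the main results

The table gives the length of honest intervals, in units of $\sigma/\tau$, when the working tree is correct.

| Working tree | Length | Optimal rate? |
|---|---|---|
| Yule, or binary with a bounded ratio of branch lengths | $n^{-1/2}$ | yes |
| Star with equal branch lengths | $n^{-1/4}$ | yes |
| Any tree whose tip distances have ratios at most a fixed power of $n$ | at most $(\log n/n)^{1/6}$ | not in general |

In the first row, relative errors of order $n^{-1/4}$ in all branch lengths leave the rate unchanged.

The first two rows reverse a familiar ordering. A star tree is the best design for the intercept, yet it is worse than a resolved tree for honest inference on the slope. An apparently independent sample can hide two clades, and the single change that separates them imitates a correlation of size $n^{-1/4}$.

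A resolved tree, by contrast, makes about $n$ local predictions. None can be checked individually from one trait, but together they can be checked up to about $\sqrt n$ failures. In a tree, a path that is locally geodesic is globally geodesic. The true tree therefore reproduces $T_0$ in about $\sqrt n$ pieces. Two pieces either cross once or run alongside each other, and the second possibility can also be bounded from the data. This leaves $O(n)$ dependent couples of contrasts, which inflate the variance by only a constant factor.

## 3. Certifying an effective sample size

Consider one trait, a unit-rate BM on an unknown tree $T$. Let $x=(x_1,\dots,x_N)$ be fixed linear contrasts of its tip values, with covariance matrix $\Gamma$. Put
$$m_k=\frac1N\sum_c x_c^k,\qquad \delta=\frac{(\operatorname{tr}\Gamma^2)^{1/2}}{\operatorname{tr}\Gamma}.$$
The number $\delta^{-2}\in[1,N]$ is an effective sample size for a correlation, as in Clifford, Richardson and Hémon (1989).

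For nonnegative random variables, write $U\preceq V$ if for every $\alpha>0$ there is a constant $C_\alpha$ such that $\mathbb P(U\le C_\alpha V)\ge1-\alpha$. The constant must not depend on $n$ or on any tree. This relation is transitive and is preserved by finite sums, products and fixed positive powers. A *certificate* is a statistic $R$, invariant under shifting and rescaling the trait, such that $\delta\preceq R$.

*Gaussian polynomials.* Let $W$ be white noise on $T$, and let $\varphi_i\in L^2(T)$ be the indicator of the path from the root to tip $i$. The trait at $i$ is the root state plus $W(\varphi_i)$. For a pair of tips $a=(i,j)$, the difference of trait values is $x_a=W(u_a)$, where $u_a=\varphi_i-\varphi_j$. Then $\|u_a\|^2=d_a$ is the length of the path in $T$, and $|\langle u_a,u_b\rangle|=o_{ab}$ is the length shared by two paths. The corresponding lengths in $T_0$ are written $\ell_a$ and $\omega_{ab}$.

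A homogeneous polynomial $F$ of degree $k$ in the variables $W(u)$ has a symmetric coefficient tensor $[F]$. It is obtained by replacing each product $W(u_1)\cdots W(u_k)$ by the symmetrization of $u_1\otimes\cdots\otimes u_k$. Thus $\langle[F],h^{\otimes k}\rangle$ is the value of $F$ when each $W(u)$ is replaced by $\langle u,h\rangle$. Also $\|[FG]\|\le\|[F]\|\,\|[G]\|$, and
$$\delta=\|[m_2]\|/\mathbb E m_2 .$$

Write $\|F\|_2=(\mathbb EF^2)^{1/2}$. The projection of $F$ on the $k$th Wiener chaos has squared norm $k!\,\|[F]\|^2$ [Janson (1997)]. The inequality of Carbery and Wright (2001) states that any nonzero polynomial of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|F|\le t\|F\|_2)\le Ckt^{1/k}$, with $C$ absolute. Together with Markov's inequality, these facts give, for $k\le6$,
$$\|[F]\|\le\|F\|_2\preceq|F|,\qquad m_2\preceq\mathbb Em_2\preceq m_2. \tag{1}$$

**PROPOSITION 1.** *Let $R$ be a certificate, and let $x,y$ be the contrasts of $X,Y$. Put*
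$$\hat\beta=\frac{\langle x,y\rangle}{|x|^2},\qquad \bar R=\sup_{\theta\ne0}R(\theta_1X+\theta_2Y),\qquad \rho=C_\alpha\bar R .$$
*Define*
$$I=\hat\beta\pm\frac{\rho}{\sqrt{1-\rho^2}}\,\frac{|y-\hat\beta x|}{|x|}\quad\text{if }\rho<1,\qquad I=\mathbb R\quad\text{otherwise}. \tag{2}$$
*For a suitable $C_\alpha$, independent of $n$ and of the trees, $I$ is honest at level $1-\alpha$. If $\bar R=O_P(r_n)$ with $r_n\to0$, its length is $|I|=O_P(r_n\sigma/\tau)$.*

PROOF. Let $e=y-\beta x$ and $r=\langle x,e\rangle/(|x||e|)$. Then $|\hat\beta-\beta|=|r||e|/|x|$ and $|y-\hat\beta x|^2=(1-r^2)|e|^2$. So $\beta\in I$ exactly when $|r|\le\rho$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\langle x,e\rangle^2=\operatorname{tr}(\Gamma_X\Gamma_\varepsilon)\le\delta_X\delta_\varepsilon\,\mathbb E|x|^2\,\mathbb E|e|^2 .$$
By (1), $r^2\preceq\delta_X\delta_\varepsilon\preceq R(X)R(\varepsilon)\le\bar R^2$, which proves honesty. The bound on the length follows from $|y-\hat\beta x|\le|e|$ whenever $|e|/|x|=O_P(\sigma/\tau)$. By (1), this holds when $T_0$ is $\eta$-accurate with $\eta\le1/2$. The length statement is asserted, and will be used, only in that case. □

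*Bounding $\bar R$.* The certificates below are built from homogeneous polynomials of degree at most 6, divided by powers of $m_2$. They are taken to be infinite if $m_2=0$.

Suppose $T_0$ is $\eta$-accurate. For a unit vector $\theta$, the trait $\theta_1X/\tau+\theta_2\varepsilon/\sigma$ is a unit-rate BM on a tree for which $T_0$ is again $\eta$-accurate. A homogeneous polynomial in $\theta$ of degree at most 6 is bounded on the unit circle by a constant times its largest absolute value in seven fixed nonparallel directions. This applies to each numerator and to $m_2-\mathbb Em_2$. Hence the single-trait bounds proved below also hold for $\bar R$.

## 4. Arbitrary working trees

Every tree contains $\lfloor n/2\rfloor$ pairs of tips joined by edge-disjoint paths. To see this, take a pairing of minimal total length: two overlapping paths could be shortened by exchanging partners. Such pairs are a classical source of independent comparisons [Felsenstein (1985), Maddison (2000)].

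Keep $N$ such pairs of $T_0$ whose lengths $\ell_c$ are within a factor 2 of each other. If $\Delta$ is the ratio of the largest to the smallest distance between tips, one can take
$$N\ge\lfloor n/2\rfloor/(1+\log_2\Delta).$$
Use the differences $x_c$ as contrasts. With $\lambda_k=N^{-1}\sum_c\ell_c^k$, put $A=3\lambda_2/\lambda_1^2$ and $B=15\lambda_3/\lambda_1^3$, and define
$$G_4=m_4-Am_2^2,\qquad G_6=m_6-Bm_2^3,\qquad R_1=\frac{|G_4|^{1/2}+|G_6|^{1/3}}{m_2}.$$

**THEOREM 2.** *The statistic $R_1$ is a certificate. If $T_0$ is $\eta$-accurate, $N\to\infty$ and $\eta\to0$, then $\bar R_1=O_P((N^{-1/2}+\eta)^{1/3})$. In particular, if $T_0$ is correct and $\Delta$ is at most a fixed power of $n$, the honest interval (2) has length $O_P((\log n/n)^{1/6}\sigma/\tau)$.*

The reason is that a short stretch of the true tree enters nearly every difference with coefficient $0$ or $\pm1$. Such coefficients cannot reproduce six Gaussian moments. The next lemma finds a stretch that matters.

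**LEMMA 3.** *Let $P,P'$ be independent, identically distributed paths in a tree, taking finitely many values, and let $o$ be the length of $P\cap P'$. If $\mathbb Eo^2=1$ and $\mathbb Eo^4\le49$, some fixed segment $S$ of length $1/4$ satisfies $\mathbb P(S\subset P)\ge p_0:=1/400$.*

PROOF. The Paley–Zygmund inequality gives $\mathbb P(o\ge1/2)\ge(3/4)^2/49>1/100$. Call the point of a path nearest to the root its top. The top of $P\cap P'$ is the top of $P$ or of $P'$. If $o\ge1/2$, the intersection contains a segment of length $1/4$ descending from its top.

The path $P$ contains at most two such segments descending from its own top. By symmetry, $P'$ contains one of them with probability at least $1/200$. Conditioning on $P$ gives the result. □

PROOF OF THEOREM 2. Note that $A\le6$, and that $B\ge\frac53A^2$ by the Cauchy–Schwarz inequality. By (1), the first claim follows once we show that on every tree
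$$\|[m_2]\|\le C\big(\|[G_4]\|^{1/2}+\|[G_6]\|^{1/3}\big). \tag{3}$$
Both sides scale linearly with the branch lengths, so assume $\|[m_2]\|=1$. Suppose that $\|[G_4]\|$ and $\|[G_6]\|$ are both at most $\vartheta\le1$. It suffices to reach a contradiction for a small absolute constant $\vartheta$.

Let $P$ be the true path of a uniformly chosen pair. Then $\mathbb Eo^2=\|[m_2]\|^2=1$ and $\mathbb Eo^4=\|[m_4]\|^2\le(1+A)^2\le49$. Cut the segment $S$ of Lemma 3 into $J$ equal parts. A path meets $S$ in an interval, so it covers at most two parts partially. Hence some part $S'$ is partially covered with probability at most $2/J$.

Let $h$ be the signed indicator of the path $S'$ divided by its length, so that $\|h\|^2=4J$. For the random pair $c$, the number $\zeta=|\langle u_c,h\rangle|$ is the fraction of $S'$ covered by $P$. Therefore $p=\mathbb E\zeta^2\ge p_0$, and $\mathbb E\zeta^4$ and $\mathbb E\zeta^6$ are within $2/J$ of $p$. Evaluating $[G_4]$ and $[G_6]$ on powers of $h$ gives
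$$\max\{|p-Ap^2|,\ |p-Bp^3|\}\le2/J+(4J)^3\vartheta .$$
Choose $J$, and then $\vartheta$, so that the right side is at most $p_0/10$. Then $Ap\ge0.9$ and $Bp^2\le1.1$. But $Bp^2\ge\frac53(Ap)^2\ge1.35$. This contradiction proves (3).

For the second claim, scale the lengths so that $\ell_c\in[1,2]$. The $x_c$ are now independent, with variances $\ell_c+O(\eta)$. So $m_2,m_4,m_6$ equal $\lambda_1,3\lambda_2,15\lambda_3$ up to $O_P(N^{-1/2}+\eta)$, and $G_4,G_6$ are of that order. □

## 5. The parametric rate on resolved trees

### 5.1. The certificate

Choose a unit of time for $T_0$ and $N$ pairs $c=(i_c,j_c)$ such that
$$0.005\le\ell_c\le0.01,\qquad \ell(i_c,i_{c'})\ge1\quad\text{for }c\ne c'. \tag{4}$$
These pairs meet the requirements of Section 4, and their differences are again the contrasts. Further pairs serve only to check the tree.

For each edge of $T_0$, choose two tips, its *witnesses*, whose path contains that edge. Two edges are *neighbors* if their distance is at most 2; in particular, an edge is its own neighbor. For each ordered couple of neighbors, enter in a list $\mathcal A$ the at most six pairs formed by their witnesses. Repeated entries are kept. A tip is necessarily a witness of its pendant edge, so every pair in (4) is listed.

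In the following, $c$ runs over the pairs in (4) and $a,b$ run over $\mathcal A$. Define
$$s=\frac{\sum_cx_c^2}{\sum_c\ell_c},\qquad \Lambda=\frac1N\sum_a\ell_a^2,$$
$$D_2=\frac1N\sum_a\ell_a(x_a^2-s\ell_a),\qquad D_4=\frac1N\sum_a\big(x_a^4-6s\ell_ax_a^2+3s^2\ell_a^2\big),$$
and
$$R_2=N^{-1/2}+\frac{|D_4|+D_2^2}{s^2}+(1+\Lambda)^5R_1^6 .$$

Call $T_0$ *$K$-regular* if the choices above can be made so that
$$N\ge n/K,\qquad \sum_a\ell_a^2+\sum_{a,b}\ell_a\ell_b\,\omega_{ab}^2\le Kn. \tag{5}$$
This is a condition on the working tree alone.

**THEOREM 4.** *For any choices satisfying (4), $R_2$ is a certificate, so the corresponding interval (2) is honest. Suppose in addition that (5) holds with $K$ fixed, that $T_0$ is $\eta$-accurate, and that $n\to\infty$ and $\eta\to0$. Then*
$$|I|=O_P\big((n^{-1/2}+\eta^2)\,\sigma/\tau\big).$$

The rate $n^{-1/2}$ cannot be improved even when the tree is known. With root states zero, slopes that differ by $b$ give laws at Kullback–Leibler divergence $nb^2\tau^2/(2\sigma^2)$.

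**PROPOSITION 5.** (a) *Every binary tree with branch lengths in $[f,g]$ is $K$-regular, with $K$ depending only on $g/f$.*

(b) *Fix a birth rate and $\gamma>0$. There is a $K$ such that, for all large $t$, a Yule tree grown for time $t$ is $K$-regular with probability at least $1-\gamma$.*

Proposition 5 is proved in the Appendix.

### 5.2. From local fit to near independence

The main step is a deterministic inequality. Recovering a tree from its short distances is an idea of Erdős et al. (1999) and Mossel (2007). Here an unknown subset of those distances is wrong, and the aim is to count overlaps.

**PROPOSITION 6.** *Assume (4). Let $T$ be any tree, scaled so that $\sum_cd_c=\sum_c\ell_c$, and put*
$$Q=\frac1N\sum_a(d_a-\ell_a)^2,\qquad H=\frac1N\Big(\sum_{a,b}o_{ab}^4\Big)^{1/2}.$$
*Then $\delta\le C(N^{-1/2}+Q+H)$ for an absolute constant $C$.*

PROOF. Call an edge $e$ of $T_0$ *sound* if $|d_a-\ell_a|\le0.01$ for every entry $a$ arising from a couple $(e,e')$. The number $U$ of unsound edges is at most $10^4NQ$. Deleting them cuts $T_0$ into $U+1$ *pieces*.

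*Step 1: the geometry of one piece.* Let $i,i'$ be tips of the same piece with $\ell(i,i')\ge1$. I claim that

$(*)$ $d(i,i')\ge0.4$, and some listed pair $(i,j)$ has a true path containing the initial segment of length $0.4$ of the true path from $i$ to $i'$.

Take equally spaced points $y_0=i,y_1,\dots,y_m=i'$ on the working path, with spacing in $[1/2,1]$. Let $e_k$ be an edge of this path containing $y_k$. The point $y_k$ divides the working path between the witnesses of $e_k$ in some ratio. Let $p_k\in T$ divide their true path in the same ratio. Then $p_0=i$ and $p_m=i'$. Since $e_k$ is sound, the distances from $p_k$ to these witnesses match those from $y_k$ within $0.01$.

In any tree, if $p\in[r_1,r_2]$ and $p'\in[r'_1,r'_2]$, then
$$d(p,p')=\max_{v,w\in\{1,2\}}\{d(r_v,r'_w)-d(r_v,p)-d(r'_w,p')\}.$$
If $|k-k'|\le2$, the edges $e_k$ and $e_{k'}$ are neighbors. Applying the formula in both trees gives $|d(p_k,p_{k'})-\ell(y_k,y_{k'})|\le0.03$.

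Each segment $[p_{k-1},p_k]$ therefore has length at least $0.47$. Two consecutive segments share a length
$$\tfrac12\{d(p_{k-1},p_k)+d(p_k,p_{k+1})-d(p_{k-1},p_{k+1})\}\le0.045 .$$
Erasing the shared parts leaves a positive length of every segment and produces a path that never backtracks. In a tree this is the geodesic from $i$ to $i'$. It follows $[i,p_1]$ for a length of at least $0.425$.

Let $j$ be the witness of $e_1$ on the side away from $i$. The pair $(i,j)$ is listed, because $e_0$ and $e_1$ are neighbors, and its working path contains $y_1$. By the same estimate, $[i,p_1]$ and $[p_1,j]$ share a length of at most $0.045$. So the true path from $i$ to $j$ also follows $[i,p_1]$ for at least $0.425$. This proves $(*)$.

*Step 2: how two pieces meet.* Call a pair $c$ *good* if the pendant edge of $i_c$ is sound. Then $d_c\le0.02$. Assign $c$ to the piece containing $i_c$. A *collision* is an ordered couple $(c,c')$ of distinct good pairs whose true paths intersect. A collision has $d(i_c,i_{c'})\le0.04$, so by (4) and $(*)$ its members lie in different pieces.

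Suppose that an ordered couple of pieces has two different collisions, $(c,c')$ and $(\tilde c,\tilde c')$. If $c=\tilde c$, then $d(i_{c'},i_{\tilde c'})\le0.08$, contrary to $(*)$. So $c\ne\tilde c$, and likewise $c'\ne\tilde c'$.

The true geodesics $[i_c,i_{\tilde c}]$ and $[i_{c'},i_{\tilde c'}]$ have length at least $0.4$, and their corresponding endpoints are within $0.04$. Consider the points of the first geodesic at distance between $0.1$ and $0.3$ from $i_c$. They lie on the second geodesic, within $0.34$ of $i_{c'}$. By $(*)$, there are listed pairs $a\ni i_c$ and $b\ni i_{c'}$ with $o_{ab}\ge0.2$.

Thus every collision is either the only one between its two pieces or yields such a couple $(a,b)$. Each $(a,b)$ arises from at most four collisions. The number of collisions is therefore at most
$$(U+1)^2+4\cdot5^4\sum_{a,b}o_{ab}^4=(U+1)^2+2500N^2H^2 .$$

*Step 3: summation.* Good pairs overlap by at most $0.02$, so
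$$\Big\|\sum_{c\text{ good}}u_c^{\otimes2}\Big\|\le0.02\,\big(\sqrt N+U+1+50NH\big).$$
There are at most $U$ other pairs. Each satisfies $\|u_c^{\otimes2}\|=d_c\le0.02+100(d_c-\ell_c)^2$, so together they contribute at most $0.02U+100NQ$. Dividing by $\sum_cd_c\ge0.005N$ completes the proof. □

### 5.3. Proof of Theorem 4

*Coverage.* Scale $T$ as in Proposition 6, which changes neither $\delta$ nor $R_2$. Then $\mathbb Es=1$ and $\|[s]\|=\delta$. Put $F=N^{-1}\sum_a\ell_ax_a^2=D_2+\Lambda s$. By (1),
$$\delta\,\|[F]\|\le\delta\|D_2\|_2+\Lambda\delta^2\le\|D_2\|_2^2+(1+\Lambda)\delta^2. \tag{6}$$

Now $D_4=N^{-1}\sum_ax_a^4-6sF+3\Lambda s^2$, and the tensor of its first term has norm $H$. Hence
$$H\le\|D_4\|_2+6\delta\|[F]\|+3\Lambda\delta^2 .$$
The Gaussian fourth-moment formula gives
$$\mathbb ED_4=3Q-12\langle[s],[F]\rangle+6\Lambda\delta^2,$$
so $Q\le\|D_4\|_2+4\delta\|[F]\|$. The single statistic $D_4$ thus controls both terms in Proposition 6. Together with (6),
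$$\delta\le C\big(N^{-1/2}+\|D_4\|_2+\|D_2\|_2^2\big)+C(1+\Lambda)\delta^2 .$$

If $C(1+\Lambda)\delta\le1/2$, the last term is absorbed by the left side. Otherwise $\delta\le(2C)^5(1+\Lambda)^5\delta^6$. In both cases,
$$\delta\le C'\big(N^{-1/2}+\|D_4\|_2+\|D_2\|_2^2+(1+\Lambda)^5\delta^6\big)$$
with $C'$ absolute. We have $\|D_k\|_2\preceq|D_k|$ and $s\preceq1$ by (1), and $\delta\preceq R_1$ by Theorem 2. Therefore $\delta\preceq R_2$.

*Length.* Take a unit-rate trait on a tree for which $T_0$ is $\eta$-accurate. Then $|d_a-\ell_a|\le\eta\ell_a$ and $o_{ab}\le2\omega_{ab}$. Also $s=1+O_P(n^{-1/2}+\eta)$ and $\Lambda\le K^2$. Write
$$D_4=\frac1N\sum_a(x_a^4-6d_ax_a^2+3d_a^2)+\frac6N\sum_a(d_a-s\ell_a)(x_a^2-d_a)+\frac3N\sum_a(d_a-s\ell_a)^2 .$$

The first term is centered, with variance $24N^{-2}\sum o_{ab}^4$. This is $O(1/n)$ by (5), since $\omega_{ab}^2\le\ell_a\ell_b$. The centered sums $N^{-1}\sum d_a(x_a^2-d_a)$ and $N^{-1}\sum\ell_a(x_a^2-d_a)$ also have variance $O(1/n)$ by (5), so the second term is $O_P(n^{-1/2})$. The third term is $O_P(n^{-1}+\eta^2)$.

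In the same way $D_2=O_P(n^{-1/2}+\eta)$. Theorem 2 gives $R_1^6=O_P(n^{-1}+\eta^2)$. Thus $\bar R_2=O_P(n^{-1/2}+\eta^2)$, and Proposition 1 applies. □

## 6. Star trees and hybridization

For a star tree, use the $n$ contrasts $x_i=X_i-\bar X$. Then $\hat\beta$ is the ordinary least squares slope. Define, from the sample skewness and excess kurtosis,
$$R_*=\Big|\frac{m_3}{m_2^{3/2}}\Big|^{2/3}+\Big|\frac{m_4}{m_2^2}-3\Big|^{1/2}.$$

**THEOREM 7.** *Let $T_0$ be a star with equal branch lengths.*

(a) *The statistic $R_*$ is a certificate. If $T_0$ is correct, the honest interval (2) has length $O_P(n^{-1/4}\sigma/\tau)$.*

(b) *Let $\alpha<1/2$ and $\gamma>0$. There is a $c>0$ such that, for every $n$ and every interval honest at level $1-\alpha$, some parameter value with $T_0$ correct satisfies*
$$\mathbb P\big(|I|\ge cn^{-1/4}\sigma/\tau\big)\ge1-2\alpha-\gamma .$$

Part (b) uses the known closeness of a symmetric two-component mixture to a Gaussian with the same variance; see, for instance, Wu and Yang (2020).

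PROOF. (a) Let $G=m_4-3m_2^2$, and scale $T$ so that $\|[m_2]\|=1/2$. As in the proof of (3), it suffices to show that $\|[m_3]\|$ and $\|[G]\|$ cannot both be below a small absolute constant $\vartheta\le1$. Suppose that they are.

Let $P$ join two independent uniform tips, and let $u$ be its signed indicator. By additivity of cumulants,
$$\mathbb Eu^{\otimes2}=2[m_2],\qquad \mathbb Eu^{\otimes4}=2[G]+12[m_2^2].$$
These tensors have norms $1$ and at most $5$, so Lemma 3 provides a segment $S$. Project each tip to its nearest point of $S$. Among $J$ equal parts of $S$, some part $S'$ has at most a fraction $1/J$ of the projections in its interior.

Define $h$ from $S'$ as before. Up to an additive constant, $\langle\varphi_i,h\rangle$ is the relative position $\zeta_i\in[0,1]$ of the point of $S'$ nearest to $i$. Let $q$ be the fraction of tips with $\zeta_i=1$, and put $v=q(1-q)$. Then $2v\ge\mathbb P(S'\subset P)\ge p_0$. Comparing with the cumulants of a Bernoulli variable,
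$$\langle[m_3],h^{\otimes3}\rangle=v(1-2q)+O(1/J),\qquad \langle[G],h^{\otimes4}\rangle=v(1-6v)+O(1/J).$$
Since $(1-2q)^2=1-4v$, one of $|1-2q|$ and $|1-6v|$ is at least $1/5$. But both left sides are at most $(4J)^2\vartheta$ in absolute value. This is a contradiction for $J$ large and then $\vartheta$ small.

When the star is correct, the sample skewness and excess kurtosis are $O_P(n^{-1/2})$, which gives the length.

(b) Let the star have unit branch lengths, and put $t=c_1n^{-1/4}$ with $c_1\le1$. Assign the tips independently and uniformly to two clades. Each clade has a stem of length $2t$ and pendant edges of length 1. On this tree let $X$ and $Y$ be independent unit-rate BMs started at zero, so that $\beta=0$.

Write the bivariate states of the two clade ancestors as $\mu\pm w$, where $w\sim\mathcal N(0,tI_2)$. Given $(\mu,w)$, the observations are i.i.d. from $\frac12\mathcal N(\mu+w,I_2)+\frac12\mathcal N(\mu-w,I_2)$. With $z=|w|^2$, the $\chi^2$ divergence of this mixture from $\mathcal N(\mu,I_2+ww^t)$ is
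$$\frac{1+z}{2\sqrt{1+2z}}\big(e^{z/(1+2z)}+e^{-z}\big)-1=\frac{z^4}6+O(z^5).$$
The two samples of size $n$ are therefore within $C\sqrt n|w|^4$ in total variation. The average of this bound over $w$ is at most $\gamma/2$ if $c_1$ is small.

The Gaussian sample follows the model with $T_0$ correct, and its parameters satisfy
$$\frac{|\beta|\tau}{\sigma}=\frac{|w_1w_2|}{\sqrt{1+|w|^2}}. \tag{7}$$
Average these star models over $(\mu,w)$. An honest interval contains their slope with probability at least $1-\alpha$. It contains $0$ with probability at least $1-\alpha-\gamma/2$. For $c_2$ small, (7) exceeds $c_2t$ with probability at least $1-\gamma/2$. Hence $|I|\ge c_2t\sigma/\tau$ with averaged probability at least $1-2\alpha-\gamma$, and some $(\mu,w)$ attains this probability. □

In the network model of Bastide et al. (2018), the trait of a hybrid is a weighted average of the traits of its parents. Call a *ghost network* the tree $T_0$ together with one unsampled lineage of arbitrary length, starting at the root, from which each tip $i$ inherits a proportion $p_i\in[0,1]$.

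**PROPOSITION 8.** *Let $\alpha<1/2$ and $\gamma>0$. There is a $c>0$ with the following property, for every $n$ and every $T_0$. If $I$ has coverage $1-\alpha$ whenever $X$ and $\varepsilon$ evolve on a common ghost network, then some parameter value with $T_0$ correct satisfies*
$$\mathbb P(|I|\ge c\,\sigma/\tau)\ge1-2\alpha-\gamma .$$

PROOF. Let $V_0$ be the covariance matrix of $T_0$ and draw $g\sim\mathcal N(0,V_0)$. Choose $b$ so that $\max_i|g_i|\le b$ with probability at least $1-\gamma/4$. On this event, give the ghost lineage a length $L\ge4b^2$ and put $p_i=(b+g_i)/\sqrt L$.

Two independent unit-rate traits started at zero take the value $(1-p_i)Z_i+(b+g_i)w$ at tip $i$. Here $Z$ is a standard bivariate BM on $T_0$ and $w\sim\mathcal N(0,I_2)$. For each $g$, this Gaussian law converges in total variation, as $L\to\infty$, to that of $Z_i+(b+g_i)w$.

Now condition on $w$ and average over $g$. The limit is exactly a BM on $T_0$ with root state $bw$ and rate matrix $I_2+ww^t$. So for large $L$, a mixture of networks with slope zero is within $\gamma/2$ of a mixture of models on $T_0$ that satisfy (7). Conclude as in Theorem 7(b), with $t=1$. □

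## 7. Applications and discussion

*What the guarantee covers.* Coverage holds for every pair of true trees. It therefore also holds when the trees are random and independent of the Brownian motions. This includes lineage-specific rates, a separate gene tree for the covariate and for the residual, and a working tree estimated from sequences that are independent of the traits given the true trees.

*What it does not cover.* The traits must be Brownian given their trees, and Proposition 8 shows that unrestricted hybridization cannot be accommodated. The intervals are proved to be short only when the working topology is right and its branch lengths are nearly right. Otherwise they remain valid but may be the whole line. The constants produced by the proofs are far too large for direct use, so the results settle attainable rates and leave numerical calibration open.

*Open questions.* What is the optimal honest length for a given working tree? It is $n^{-1/2}$ for regular trees and $n^{-1/4}$ for the star. I have not determined it for coalescent trees, nor whether the star is the worst case.

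## APPENDIX: REGULAR TREES

In this appendix $u_a$ denotes the signed indicator of a path in $T_0$. The double sum in (5) is then $\|\sum_a\ell_au_a^{\otimes2}\|^2$, and each summand inside the norm has norm $\ell_a^2$.

PROOF OF PROPOSITION 5(a). Constants may depend on $g/f$. The $\lfloor n/2\rfloor$ edge-disjoint pairs use at most $2n-2$ edges, so at least half of them use at most 8. A fixed fraction of these have lengths within a factor 2 of each other. Choose the unit of time so that those lengths lie in $[0.005,0.01]$. Balls of bounded radius now meet boundedly many edges, so greedy thinning gives (4) with $N\ge n/C$.

The *descent* from a node repeatedly moves to the child with fewer tips, with ties broken once and for all. As witnesses of an edge, take the ends of the descents from its lower node and from the sibling of that node.

If the descent from $v$ has $k\ge1$ edges, both children of $v$ have at least $2^{k-1}$ tips. By induction on the tree, at most $\max(0,n/q-1)$ nodes have two children with at least $q$ tips each. So at most $n2^{1-k}$ descents have $k$ or more edges.

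A listed path arising from $(e,e')$ differs by a bounded number of edges near $e$ from the union of two edge-disjoint descents, both starting near $e$. Hence at most $Cn2^{-m/2}$ entries have paths with $m$ edges. A given edge lies on at most $Cm$ of these paths, because $e$ must be near that edge or near one of its $m+C$ closest ancestors. Each such path therefore overlaps at most $Cm^2$ others with $m$ edges. Grouping the entries by $m$,
$$\Big\|\sum_a\ell_au_a^{\otimes2}\Big\|\le C\sum_m\big(n2^{-m/2}m^6\big)^{1/2}\le C\sqrt n .$$
Similarly $\sum_a\ell_a^2\le C\sum_mn2^{-m/2}m^2\le Cn$. □

PROOF OF PROPOSITION 5(b). Let $\lambda$ be the birth rate. Recall that $ne^{-\lambda t}$ converges to an exponential variable. Each lineage alive at age 1 has, independently and with a fixed positive probability, two descendant tips at a distance in $[0.005,0.01]$. Take one pair from each such lineage. This gives (4), with $n/N$ bounded in probability.

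As witnesses of an edge, take any tip below its lower node and any tip below the sibling of that node. Assign the entries arising from $(e,e')$ to the most recent common ancestor $v$ of the upper ends of $e$ and $e'$. Their paths lie below $v$ and have length at most twice its age.

Let $\nu_v$ count the edges that start at $v$, or at distance at most 2 below a child of $v$. Both $e$ and $e'$ are among them, so at most $6\nu_v^2$ entries are assigned to $v$.

For $m=1,\dots,\lceil t\rceil$ and each lineage $D$ alive at age $\min(m,t)$, let $M_D$ be the sum of $\nu_v^2$ over its descendant nodes with age in $(m-1,m]$. Given the past, $M_D$ is stochastically dominated by $M=\sum_{j\le J}\nu_j^2$, the corresponding sum over the $J$ nodes born during the first unit of time in a Yule tree grown forever.

The variable $J$ has geometric tails. By the strong Markov property, each $\nu_j$ is at most 2 plus twice a sum of four geometric variables with a fixed parameter. Hence
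$$\|M\|_2\le\sum_j\|\nu_j^2\|_4\,\mathbb P(J\ge j)^{1/4}<\infty .$$

For fixed $m$, paths below different lineages $D$ are disjoint. Therefore
$$\Big\|\sum_a\ell_au_a^{\otimes2}\Big\|\le\sum_m24m^2\Big(\sum_DM_D^2\Big)^{1/2},\qquad \sum_a\ell_a^2\le\sum_m24m^2\sum_DM_D .$$
The expected number of lineages $D$ at stage $m$ is at most $e^{\lambda(t-m+1)}$. The two right sides thus have expectations $O(e^{\lambda t/2})$ and $O(e^{\lambda t})$. Markov's inequality gives (5) with probability at least $1-\gamma$ for $K$ large. □
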